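\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Regression with Partially Observed Ranks:\\
When and How Fast the Data Can Confirm the Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Some covariates are published only through top-$m$ lists. Kim, Lim, Choi, Choi and Park estimate the correlation $\rho$ between a response and such a covariate by scoring the ranks with the expected order statistics of a chosen random variable $Z$. We ask whether $T$ lists of $n$ items can confirm the result when the covariate law and the error law are both unknown. Over a class of regular covariate laws, with homoscedastic errors, bounded fourth moments and $m$ proportional to $n$, the minimax risk for $\rho$ is $(nT)^{-1/2}+n^{-2}$, up to an arbitrarily small power of $nT$ in the second term. So for fixed $n$ there is no uniform polynomial rate. This barrier disappears at laws that are \emph{rigid}, meaning that some nonzero polynomial in the order statistics has zero regression on the smallest one. Let $Z$ have a continuous law on an interval, with all moments. Suppose that enough conditional moments of the error are constant and that a high enough moment of the response has a known bound. For fixed $n>m$, with $m$ large enough for $Z$, a confidence interval that is valid for every covariate law has length $O(T^{-1/4})$ when $Z$ is rigid and correctly specified. Four ranks and homoscedastic errors suffice for uniform, normal, half-normal and gamma scores, and the rate is optimal for the first three. If $Z$ is not rigid, as for the lognormal law, no finite set of moments determines $\rho$. If it is also bounded, there are correctly specified models at which no valid interval shrinks. Finally, for fixed $n\ge5$, the minimax separation rate for testing normal scores from the top four ranks is $T^{-1/8}$ in a weighted Wasserstein distance.
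\end{abstract}

\section{Introduction}

The Korean portal \texttt{Daum.net} published a daily list of the 30 stocks discussed most on its message board. Kim et al.\ (2017) collected these lists for $T=537$ trading days, in a market of $n=1{,}771$ stocks, to measure how investor attention is related to next-day returns. The response is available for every stock. The covariate is seen only through its top $m=30$ ranks.

To regress on a rank one must give it a score, and the conclusion can depend on the scores (Graubard and Korn, 1987). Kim et al.\ choose a random variable $Z$ and use its expected order statistics, which they call the D-rank. Their estimator of the correlation $\rho$ is consistent when the covariate lies in the location-scale family of $Z$, and they suggest residual plots for checking this assumption. A basic question remains. Can the lists themselves confirm that the scores, and the correlation computed from them, are right?

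The question is one of deconvolution with an unknown error law. Even with known normal errors, goodness-of-fit tests in deconvolution have only logarithmic rates against Sobolev alternatives (Butucea, 2007). Unknown errors can be identified from dependence between the coordinates of a signal (Gassiat et al., 2022) or from ordered repeated measurements (Cho et al., 2024), by arguments that use independence of the errors. When the covariate is observed, the error variance can be estimated from close design points (Rice, 1984; Shen et al., 2020). Ranks do not reveal which points are close, and more lists do not bring adjacent ranks closer together.

There is also a classical literature without errors. Suitable infinite sets of expected order statistics determine a law (Hoeffding, 1953; Arnold and Meeden, 1975). A few special laws are determined by two moments of order statistics, through completing a square (Too and Lin, 1989), or by a regression property (Ferguson, 1967). We use the same device of squaring an identity. It appears, together with an implicit function argument for the converse, in the theory of finitely forcible graphons (Lov\'asz and Szegedy, 2011). Our algebraic tool is the calculus of iterated integrals (Chen, 1957; Ree, 1958). Relations among such integrals along a path are studied by Prei{\ss} (2023), and their link with singular points of the endpoint map is used by Hakavuori (2021).

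We prove four results. First, over a class of regular covariate laws and with $m$ proportional to $n$, the minimax risk for $\rho$ has the parametric order $(nT)^{-1/2}$ for $T\le n^3$. Beyond that point it stays essentially at $n^{-2}$. Second, we identify a class of score distributions, called rigid, that escape this barrier. Under finitely many moment conditions, and for fixed $n>m$ with $m$ large enough, there is a confidence interval that covers $\rho$ whatever the covariate law is and has length $O(T^{-1/4})$ when a rigid $Z$ is correct. This rate is optimal when $Z$ has a smooth log-density. Third, rigidity is necessary for finitely many moments to determine $\rho$. For bounded $Z$ it is necessary for any valid interval to shrink at every correctly specified model. Finally, we test the score distribution itself. The test is consistent against all alternatives in the model when the density of $Z$ solves a linear differential equation with polynomial coefficients and is determined by its moments. For densities $e^{-V}$ on $\R$ with $V$ a polynomial, it attains the minimax separation rate, which is $T^{-1/8}$.

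Section 2 defines rigid scores and gives three equivalent descriptions of them. Section 3 states the results on estimation, confidence intervals and diagnosis. Section 4 classifies the common score distributions, and Section 5 discusses what remains open. The proofs are in the Appendix.

\section{Rigid and Flexible Scores for Ranks}

We describe one list by independent and identically distributed (IID) pairs $(U_i,Y_i)$, $i=1,\ldots,n$. Here $U_i$ is uniform on $(0,1)$ and rank $1$ goes to the smallest $U_i$. The model is
\begin{equation}\label{eqn:model}
Y_i=q(U_i)+\epsilon_i,\qquad \E(\epsilon_i\mid U_i)=0,\qquad
\rho=\{1-\var(\epsilon)/\var(Y)\}^{1/2},
\end{equation}
where $q$ is nonincreasing. The linear model of Kim et al.\ with $\rho\ge0$ has this form: $q(U_i)$ is an affine function of the covariate, and ties are broken at random. The case $\rho\le0$ follows by changing the sign of $Y$. We write $Y_{[r:n]}$ for the response of the item of rank $r$. Order statistics of covariates are numbered from the top.

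Throughout, $Z=z(U)$, where $z$ is continuous and strictly decreasing on $(0,1)$, and $Z$ has moments of all orders. We call (\ref{eqn:model}) a \emph{$Z$-model} if $q=a+bz$ with $b>0$, that is, if the D-rank is correctly specified.

For a word $w=w_1\cdots w_k$ of length $|w|=k$, whose letters are nonnegative integers, put
\begin{equation}\label{eqn:S}
S_w(t)=\int_{0<t_1<\cdots<t_k<t}z(t_1)^{w_1}\cdots z(t_k)^{w_k}\,dt_1\cdots dt_k,
\qquad S_\emptyset=1 .
\end{equation}
These are the incomplete product moments of the order statistics of $Z$. Splitting the domain of integration gives the \emph{shuffle identity}: $S_wS_{w'}$ is the sum of $S_{w''}$ over all interleavings $w''$ of $w$ and $w'$. Hence the linear span $\cS$ of the functions $S_w$ is an algebra. The identity remains true if each $z^j$ is replaced by an integrable function $g_j$, and we then write $S^g_w$.

\begin{theorem}\label{thm:rigid}
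The following statements are equivalent.
\begin{itemize}
\item[(i)] For some $k\ge1$ and some nonzero polynomial $p$,
$\E\{p(Z_{(1:k)},\ldots,Z_{(k:k)})\mid Z_{(k:k)}\}=0$.
\item[(ii)] The functions $S_w$ are linearly dependent.
\item[(iii)] There are $A,B\in\cS$, with $A$ not identically zero, such that $Az=B$ on $(0,1)$.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix A.1.

We call $Z$ \emph{rigid} if these statements hold, and \emph{flexible} otherwise. A rigid $Z$ has \emph{type} $(d,K)$, where $d\ge1$ and $K\ge2$, if $A$ and $B$ can be written with words of length at most $d$ and letters at most $K$. For example, the standard normal law satisfies $S_1z=S_2-S_0$ and has type $(1,2)$. Statement (i) is often the easiest to verify. Statement (iii) is the one that separates the covariate from the error.

\section{Simple Linear Regression}

We observe $T$ independent lists. In each we see all $n$ responses and which items hold ranks $1,\ldots,m$. A list is \emph{complete} if $m=n$.

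For $K\ge2$ and $M>0$, let $\cP=\cP(K,M)$ be the set of models (\ref{eqn:model}) with $\var(Y)>0$ and $\E|Y|^{2K}<M$ in which
\[
\E(\epsilon^j\mid U)\ \text{does not depend on $U$},\qquad j=1,\ldots,K .
\]
These error moments are unknown for $j\ge2$, and the covariate law is arbitrary. For $K=2$ this is the usual assumption of homoscedasticity. Errors independent of the covariate satisfy it for every $K$ for which the moments exist. By \emph{normal errors} we mean $N(0,\sigma^2)$ errors with $\sigma>0$ that are independent of $U$.

\subsection{Estimation without Scores}

We first find what can be achieved uniformly over covariate laws. Let $\cP_L$ consist of the models in $\cP(2,L)$ with $\var\{q(U)\}\ge1/L$ and
\[
|q(t)-q(t')|\le L\,|{\rm logit}(t)-{\rm logit}(t')| .
\]
Every log-concave covariate law satisfies this inequality for some $L$.

\begin{theorem}\label{thm:minimax}
Let $s\in(0,1]$ and $\gamma>0$, and let $L$ be sufficiently large. There are $c,C>0$ such that, for all $T\ge1$ and $n\ge m\ge\max(sn,2)$,
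\[
c\Big\{\frac1{\sqrt{nT}}+\frac{1}{n^2(nT)^{\gamma}}\Big\}
\le\inf_{\widehat\rho}\sup_{P\in\cP_L}\E_P|\widehat\rho-\rho|
\le C\Big\{\frac1{\sqrt{nT}}+\frac1{n^2}\Big\}.
\]
The lower bound holds even for complete lists and normal errors.
\end{theorem}
\noindent The proof is in Appendix A.5.

The parametric rate is thus attainable for $T\le n^3$, and it is unattainable for $T\ge n^a$ with any fixed $a>3$. When $n$ is fixed, the risk is not $O(T^{-\gamma})$ for any $\gamma>0$. In the rest of the paper $m$ and $n$ are fixed, and constants may depend on them.

\subsection{Confidence Interval}

Fix $\alpha\in(0,1/2)$. An interval is \emph{honest} over a class of models if it covers $\rho$ with probability at least $1-\alpha$ under each of them. An interval that is honest over $\cP$ does not rely on any choice of scores. To confirm the value obtained from correct scores, it must be short at $Z$-models.

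Let $\mu(P)$ be the vector with entries
\[
\E Y^j\quad(j\le K),\qquad \E\prod_{r=1}^mY_{[r:n]}^{w_r}\quad(0\le w_1,\ldots,w_m\le K),
\]
and let $\widehat\mu$ be its empirical version. Each product is at most, in absolute value, a sum of $n^m$ products over distinct items. So there is a known $\kappa=\kappa(\alpha,K,M,m,n)$ with $\E_P\|\widehat\mu-\mu(P)\|^2\le\alpha\kappa^2/T$ on $\cP$. We invert these moment conditions, as is done under weak identification (Stock and Wright, 2000), and put
\[
\widehat\cP=\{P\in\cP:\|\mu(P)-\widehat\mu\|<\kappa T^{-1/2}\}.
\]
Let $I_T$ be the smallest interval containing $\{\rho(P):P\in\widehat\cP\}$. By Markov's inequality, $I_T$ is honest over $\cP$ for every $T$.

For lower bounds we use the following condition.
\begin{itemize}
\item[(S)] $Z$ has a density $f$ that is positive on an open interval $I$ and zero elsewhere, and $\log f$ has four continuous derivatives on $I$, all bounded in absolute value by a polynomial.
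\end{itemize}
The uniform, normal, half-normal, exponential and logistic laws satisfy (S).

\begin{theorem}\label{thm:ci}
Let $P_0\in\cP(K,M)$ be a $Z$-model.
\begin{itemize}
\item[(a)] If $Z$ is rigid of type $(d,K)$ and $n>m\ge2d+2$, then
\begin{equation}\label{eqn:modulus}
|\rho(P)-\rho(P_0)|\le C\|\mu(P)-\mu(P_0)\|^{1/2}\qquad\text{for all }P\in\cP,
\end{equation}
and the expected length of $I_T$ under $P_0$ is at most $CT^{-1/4}$. For each $b_0>0$ the constant is uniform over $Z$-models with $b\ge b_0$.
\item[(b)] If $Z$ satisfies (S) and $P_0$ has normal errors, then every interval that is honest over the models in $\cP$ with normal errors has expected length at least $cT^{-1/4}$ under $P_0$ for large $T$. This holds even for complete lists.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendices A.2 and A.3.

The interval does not use $Z$. It attains the rate $T^{-1/4}$ simultaneously at all rigid laws of type $(d,K)$, and the number of ranks it needs does not grow with $n$. The mechanism is as follows. Fine oscillations of $q$ can imitate error variance. The integrated square of the defect in $Az=B$ is an observable moment, and it bounds these oscillations in a weak norm. Monotonicity of $q$ then bounds the variance that they can carry. The exponent $1/4$ arises because the information is of second order, as in Sargan (1983).

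The next theorem shows that rigidity cannot be dropped.

\begin{theorem}\label{thm:flexible}
Let $Z$ be flexible, let $K\ge2$ and $m=n$ be arbitrary, and let $P_0\in\cP(K,M)$ be a $Z$-model with normal errors.
\begin{itemize}
\item[(a)] Among the models $P\in\cP$ with normal errors and $\mu(P)=\mu(P_0)$, the correlation takes every value in a neighborhood of $\rho(P_0)$.
\item[(b)] If $Z$ is bounded, there are $P_1,P_2\in\cP$ under which a complete list has exactly the same distribution, such that $P_1$ has the same $q$ and $\rho$ as $P_0$, while $\rho(P_2)\ne\rho(P_1)$. Every interval that is honest over $\cP$ has expected length at least $(1-2\alpha)|\rho(P_2)-\rho(P_1)|$ under $P_1$, for every $T$.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix A.4.

Theorems \ref{thm:ci} and \ref{thm:flexible} give two exact criteria. First, finitely many moments determine $\rho$ at a $Z$-model with normal errors if and only if $Z$ is rigid. Second, for bounded $Z$ there are only two possibilities. Either some choice of $(K,m,n)$ gives honest intervals of length $O(T^{-1/4})$ at all $Z$-models, or no choice gives honest intervals that shrink at all $Z$-models.

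\subsection{Diagnosis of the Scores}

Plots of mean residuals cannot confirm the scores. To see this, take a small nonzero $\psi\in C_c^\infty$, supported inside the range of $z$, such that $\psi(z)$ is orthogonal in $L^2(0,1)$ to $z$ and to all polynomials of degree less than $n$. Then $z+\psi(z)$ has the same expected order statistics as $z$ and a larger variance. Lowering the error variance by the same amount changes $\rho$, but leaves $\var(Y)$ and every $\E Y_{[r:n]}$ unchanged.

We use $\widehat\cP$ instead. Fix $b_0>0$, and let $\mathcal H_0$ state that $P\in\cP$ is a $Z$-model with $b\ge b_0$. We reject $\mathcal H_0$ if $\widehat\cP$ contains no such model. This test has level $\alpha$ for every $T$. We measure departures from $\mathcal H_0$ by
\[
\Delta(P)=\inf_{a\in\R,\ b\ge b_0}\int_0^1|q(t)-a-bz(t)|\,n(1-t)^{n-1}dt .
\]
The integral is the Wasserstein distance between the true and the assumed law of $q(U)$ for the top-ranked item. It vanishes only if $q=a+bz$ almost everywhere.

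We call $Z$ \emph{holonomic} if it has a Stein operator (Stein, 1986) with polynomial coefficients. This means that $\E\,\cA\varphi(Z)=0$ for all $\varphi\in C_c^\infty(\R)$, where $\cA=\sum_{i\le l}a_i(y)\partial_y^i$, the $a_i$ are polynomials and $a_l\ne0$. For a distribution function $F$ put
\begin{equation}\label{eqn:R}
p(y,x)=\cA_y(y-x)^l,\qquad R_F(x)=\int_{(x,\infty)}p(y,x)\,dF(y).
\end{equation}
Let $F_0$ be the distribution function of $Z$. Since $Z$ has all moments and no atoms, smoothing and truncating $(y-x)_+^l$ gives $R_{F_0}=0$. Since $p(x,x)=l!\,a_l(x)$, Theorem \ref{thm:rigid}(i) holds with $k=2$. Thus every holonomic $Z$ is rigid. For directly observed data, Betsch and Ebner (2020) test normality with a weighted $L^2$ norm of a function of this kind.

\begin{theorem}\label{thm:test}
\begin{itemize}
\item[(a)] Let $Z$ be holonomic and determined by its moments. There are $K$ and $m$, depending only on $Z$, with the following property. For all $n>m$ and $M$ there is a sequence $\delta_T\to0$ such that the test has power at least $1-\alpha$ at every $P\in\cP(K,M)$ with $\Delta(P)\ge\delta_T$.
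\item[(b)] Let $Z$ have density $e^{-V}$ on $\R$, where $V$ is a polynomial. Then (a) holds with $m=4$ and $\delta_T=CT^{-1/8}$.
\item[(c)] Let $Z$ satisfy (S), and let $\mathcal H_0$ contain a model with normal errors. For each $\gamma>0$ there is $c>0$ such that, for large $T$, every level-$\alpha$ test has power at most $\alpha+\gamma$ at some $P\in\cP$ with normal errors and $\Delta(P)\ge cT^{-1/8}$. This holds even for complete lists.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix A.6.

In particular, normality of the unobserved covariate can be tested from the top four ranks at the minimax rate $T^{-1/8}$, without knowing the error law.

\section{Examples}

\subsection{Rigid Scores}

Suppose that on its support the density satisfies $\int_x^\infty(y-c)f(y)\,dy=\tau(x)f(x)$, where $\tau$ is a polynomial of degree at most two. Put $A(t)=\int_0^t(z-c)$. Since $z'=-1/f(z)$, we have $Az'=-\tau(z)$. Also $Az\to0$ as $t\to0$, because $z$ is monotone and square integrable. Therefore
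\[
A(t)z(t)=\int_0^t\{z(z-c)-\tau(z)\},
\]
and $Z$ has type $(1,2)$. Theorem \ref{thm:ci}(a) then needs only four ranks, homoscedastic errors and a bound on $\E Y^4$. Table 1 lists the families considered by Kim et al. The proof of Theorem \ref{thm:ci}(a) uses no moment of order above $2K$, so it also covers power laws with index $a>4$. It does not cover the index $2.3$ used in their data analysis.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Law of $Z$ & $c$ & $\tau(x)$\\ \hline
uniform on $(0,1)$ & $1/2$ & $x(1-x)/2$\\
normal, half-normal & $0$ & $1$\\
gamma with shape $a$ & $a$ & $x$\\
power law with index $a$ & $0$ & $x^2/(a-1)$\\ \hline
\end{tabular}
\caption{Score distributions of type $(1,2)$.}
\end{table}

A density that solves a linear differential equation with polynomial coefficients off a finite set is holonomic. Indeed, the equation holds on $\R$ up to a distribution supported on that set, and multiplication by a polynomial removes this term. Hence the beta, inverse Gaussian and skew-normal laws and all finite normal mixtures are rigid. The logistic law has type $(2,2)$, because $t(1-t)z(t)=\int_0^t\{(1-2u)z(u)-1\}\,du$.

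\subsection{Flexible Scores}

If $Az=B$, then on $\{A\ne0\}$ finitely many $S_w$ solve a differential system with a rational right-hand side. So $z$ is analytic there, and every nowhere analytic $z$ is flexible.

Analyticity is not sufficient for rigidity: \emph{the lognormal law and its truncations to intervals are flexible.} We use Theorem 1 of Deneufch\^atel et al.\ (2011), in the following form. Let $\mathcal K$ be a differential field of meromorphic functions on an interval, let $u_j\in\mathcal K$, and let $S_\emptyset=1$ and $S_{wj}'=S_wu_j$. If no nontrivial combination of the $u_j$ with constant coefficients is the derivative of an element of $\mathcal K$, then the $S_w$ are linearly independent.

In the variable $x=\log z$, the functions (\ref{eqn:S}) satisfy these equations with $u_j$ proportional to $e^{jx-\beta x^2}$, for some $\beta>0$. Take $\mathcal K=\R(x,e^x,e^{-\beta x^2})$, and suppose that $G'=\sum_jc_je^{jx-\beta x^2}$ with $G\in\mathcal K$. The three generators are algebraically independent. We may therefore expand $G$ as a formal Laurent series in $e^{-\beta x^2}$, then in $e^x$, and differentiate term by term. The coefficient $R\in\R(x)$ of $e^{jx-\beta x^2}$ satisfies $R'+(j-2\beta x)R=c_j$. A pole of $R$ would give a higher-order pole of $R'$, and a nonzero polynomial $R$ would give a nonconstant left-hand side. Hence every $c_j$ is zero.

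\section{Conclusion}

Whether the data can confirm a correlation computed from distribution-guided scores depends on an algebraic property of the chosen distribution. For lists of fixed length, no method has a polynomial rate uniformly over covariate laws. At rigid laws a bounded number of ranks gives honest intervals of length $O(T^{-1/4})$, while at flexible laws no finite set of moments suffices.

Two comments on scope are in order. First, the upper bounds in Theorems \ref{thm:ci} and \ref{thm:test} use independence between lists only through the bound on $\E\|\widehat\mu-\mu\|^2$. They extend to stationary sequences of lists with a known bound on the summed autocovariances. We have not studied how their constants depend on $n$, or how to compute $I_T$ efficiently. Second, the errors in Theorem \ref{thm:flexible}(b) have $K$ constant conditional moments but are not independent of the covariate. The best rate at a given flexible law under fully independent errors remains open.

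\section*{Appendix}

Below, $c$ and $C$ denote positive constants that may change from line to line. Given $U_1,\ldots,U_n$, the responses $Y_{[r:n]}$ are independent (Bhattacharya, 1974).

\subsection*{A.1 Proof of Theorem \ref{thm:rigid}}

Extend $w\mapsto S_w$ linearly to formal combinations $\pi$ of words. Let $\pi j$ denote $\pi$ with the letter $j$ appended, so that $S_{\pi j}(t)=\int_0^tS_\pi z^j$. For $|w|=k$,
\[
\E\Big\{\prod_{r=1}^kZ_{(r:k)}^{w_r}\,\Big|\,Z_{(k:k)}=z(t)\Big\}=(k-1)!\,t^{1-k}S_w'(t).
\]
So (i) says that there is a linear dependence among words of one common length. In particular (i) implies (ii).

\emph{(ii) implies (i).} Let $\sum_{i=1}^NS_{\pi_i}=0$, where $\pi_i\ne0$ involves only words of length $k_i$, and $k_1<\cdots<k_N$. Choose distinct new letters $j_1,\ldots,j_N$ that occur in no $\pi_i$. Then $\sum_iS_{\pi_ij_l}=0$ for each $l$, so $\det(S_{\pi_ij_l})_{i,l}=0$. By the shuffle identity the determinant equals $S_\pi$, where $\pi$ involves only words of length $\sum_i(k_i+1)$.

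To see that $\pi\ne0$, consider the words whose new letters stand at positions $k_1+1$, $k_1+k_2+2$, and so on. In an interleaving that yields such a word, the first new letter must end the factor containing $\pi_1$, because the other factors are too long. The second must then end the factor containing $\pi_2$, and so on. This part of $\pi$ is therefore the sum of concatenations $\sum_\sigma{\rm sgn}(\sigma)\,\pi_1j_{\sigma(1)}\cdots\pi_Nj_{\sigma(N)}$, which is not zero.

\emph{(iii) implies (ii).} If $A=S_\pi$ and $B=S_{\pi'}$, then $S_{\pi1}-S_{\pi'0}=0$ and $\pi\ne0$.

\emph{(ii) implies (iii).} Take a dependence whose longest word is as short as possible, and differentiate it. We obtain $\sum_jS_{\pi_j}z^j=0$, where the $\pi_j$ involve shorter words and are not all zero. By minimality, the functions $S_{\pi_j}$ are not all zero. So we may choose a nonzero polynomial $Q(t,y)=\sum_{j\le e}A_j(t)y^j$ in $\cS[y]$ of least degree such that $Q(t,z(t))=0$. Clearly $e\ge1$. Put
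\[
\Pi(t,y)=\int_{z(t)}^yQ(t,x)\,dx=\sum_j\frac{A_j(t)y^{j+1}}{j+1}-G(t),\qquad G=\sum_j\frac{A_jz^{j+1}}{j+1}.
\]
As $z$ is continuous and monotone, the chain rule gives
\[
dG=\sum_j\frac{A_j'z^{j+1}}{j+1}\,dt+Q(t,z)\,dz=\sum_j\frac{A_j'z^{j+1}}{j+1}\,dt .
\]
The last integrand is a combination of functions $S_wz^i$. Hence $G\in\cS$ and $\Pi\in\cS[y]$.

Polynomial division gives $A_e^2\Pi=Q_1Q+Q_2$, with $Q_1,Q_2\in\cS[y]$ and $\deg Q_2<e$. Since $Q_2(t,z(t))=0$, minimality gives $Q_2=0$. Fix $t$ with $A_e(t)\ne0$. The real polynomial $\Pi(t,\cdot)$ is divisible by its derivative $Q(t,\cdot)$, so it has only one distinct complex root, which is $z(t)$. Thus $Q(t,y)=A_e(t)\{y-z(t)\}^e$ and $A_{e-1}(t)=-eA_e(t)z(t)$. Consequently $eA_e^2z=-A_eA_{e-1}$ on all of $(0,1)$. \qed

\subsection*{A.2 Proof of Theorem \ref{thm:ci}(a)}

Let $P_0$ have $q=a+bz$ with $b\ge b_0$, and let $P\in\cP$. The moment bound keeps $a$ and $b$ bounded. Replacing $Y$ by $(Y-a)/b$ in both models therefore changes only constants, and we assume that $P_0$ has $q=z$. From now on $q$ belongs to $P$, and $\eta=\|\mu(P)-\mu(P_0)\|$.

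For $j\le K$ let $H_j$ be the monic polynomial with $\E_{P_0}H_j(x+\epsilon)=x^j$. Its coefficients are bounded, and $H_j'=jH_{j-1}$. Put $\lambda_j=\E_PH_j(\epsilon)$. Then $\lambda_0=1$, $\lambda_1=0$, $\lambda_2=\var_P(\epsilon)-\var_{P_0}(\epsilon)$, and
\begin{equation}\label{eqn:g}
g_j(t):=\E_P\{H_j(Y)\mid U=t\}=\sum_{i=0}^j\binom ji\lambda_i\,q(t)^{j-i}.
\end{equation}
When $P=P_0$ we have $g_j=z^j$.

\begin{lemma}\label{lem:key}
Under the assumptions of Theorem \ref{thm:ci}(a), $|\lambda_j|\le C\sqrt\eta$ for $2\le j\le K$. Moreover, for $j,w_r\le K$, the moments $\E q(U)^j$ and $\E\prod_{r\le m}q(U_{(r)})^{w_r}$ differ by at most $C\sqrt\eta$ from the same moments of $z$. Here $U_{(r)}$ is the $r$th smallest of $U_1,\ldots,U_n$.
\end{lemma}

\begin{proof}
All these quantities are bounded, so we may assume that $\eta$ is small.

\emph{Step 1: observable squares.} Put $\omega(t)=(1-t)^{n-m-1}$. Let $|w|=k\le m$, with letters at most $K$, and let $n'=n-m+k$. The joint density of the first $k+1$ uniform order statistics gives
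\begin{equation}\label{eqn:obs}
\E_P\prod_{r\le k}H_{w_r}(Y_{[r:n']})=\frac{n'!}{(n-m-1)!}\int_0^1S_w^g\,\omega\,dt .
\end{equation}
A list of size $n'$ is obtained by deleting $m-k$ items at random from a list of size $n$. Its top $k$ items are among the original top $m$. So (\ref{eqn:obs}) is a linear function of $\mu(P)$ with bounded coefficients, and $|\int(S^g_w-S_w)\omega|\le C\eta$.

Write the identity of Theorem \ref{thm:rigid}(iii) as $A^0z=B^0$. Let $A$ and $B$ be the same linear combinations with $S^g_w$ in place of $S_w$, and put
\[
D_j(t)=\int_0^t(Ag_j-Bg_{j-1}),\qquad j=1,\ldots,K .
\]
These functions vanish when $P=P_0$. By the shuffle identity, $D_j^2$ and $A^2$ are fixed combinations of the $S^g_w$ with $|w|\le2d+2\le m$. Therefore
\begin{equation}\label{eqn:squares}
\int_0^1D_j^2\,\omega\le C\eta,\qquad \int_0^1A^2\omega\ge c .
\end{equation}

\emph{Step 2: localization.} The $g_j$ are bounded in $L^1$, so $A$ and $B$ are bounded. Since $q$ is monotone and bounded in $L^2$, the functions $q$ and $g_j$ are bounded on each compact subinterval of $(0,1)$, and $A$ and $B$ are Lipschitz there. All these bounds are uniform in $P$. By (\ref{eqn:squares}) there is an interval $J$ of fixed length $4\ell$, inside a fixed compact subinterval of $(0,1)$, on which $|A|\ge c$. After changing the signs of both $A$ and $B$ if necessary, $A\ge c$ on $J$. Also $\|D_j\|_{L^2(J)}\le C\sqrt\eta$. Let $J'$ be the middle half of $J$.

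\emph{Step 3: monotonicity.} Put $u=D_1'=Aq-B$. Because $q$ is nonincreasing and $A>0$, there is a constant $L$ with
\[
u(t')-u(t)\le L(t'-t)\qquad\text{for }t<t'\text{ in }J .
\]
Enlarge $L$ so that $|u|\le2L\ell$ on $J$. Let $t\in J'$ and $v=|u(t)|>0$. If $u(t)<0$, then $u\le-v/2$ on $[t,t+v/(2L)]$. If $u(t)>0$, then $u\ge v/2$ on $[t-v/(2L),t]$. In either case $D_1$ is monotone on that interval, with slope at least $v/2$ in absolute value. The average of $|D_1|$ over the interval is thus at least $v^2/(16L)$.

Hence on $J'$ the function $u^2$ is at most $16L$ times the Hardy--Littlewood maximal function of $D_11_J$. The maximal operator is bounded on $L^2$, so
\begin{equation}\label{eqn:u}
\int_{J'}u^2\le C\|D_1\|_{L^2(J)}\le C\sqrt\eta .
\end{equation}

\emph{Step 4: the error moments.} On $J$ we have $q=B/A+u/A$, and $B/A$ is Lipschitz. By (\ref{eqn:g}), for $2\le j\le K$,
\begin{align*}
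D_j'&=q^{j-1}u+\lambda_jA+O\Big(\sum_{2\le i<j}|\lambda_i|\Big)\\
&=(B/A)^{j-1}D_1'+\lambda_jA+O\Big(u^2+\sum_{2\le i<j}|\lambda_i|\Big).
\end{align*}
Multiply by the tent function $\chi$ of height one on $J'$ and integrate. After integration by parts, the terms containing $D_j'$ and $D_1'$ are $O(\sqrt\eta)$. Since $\int\chi A\ge c$, inequality (\ref{eqn:u}) and induction on $j$ give $|\lambda_j|\le C\sqrt\eta$.

Finally, (\ref{eqn:g}) now gives $\|g_j-q^j\|_{L^1}\le C\sqrt\eta$. So replacing $g_j$ by $q^j$ changes $\int g_j$ and the right-hand side of (\ref{eqn:obs}) by $O(\sqrt\eta)$. This proves the second assertion.
\end{proof}

Under $P$ and $P_0$, the variances of $Y$ differ by $O(\eta)$ and those of $\epsilon$ by $|\lambda_2|$. Both $\var_{P_0}(Y)$ and $\rho(P_0)$ are bounded away from zero, so (\ref{eqn:modulus}) follows. The length of $I_T$ is thus at most $C\{\kappa T^{-1/2}+\|\widehat\mu-\mu(P_0)\|\}^{1/2}$, whose expectation is $O(T^{-1/4})$. \qed

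\subsection*{A.3 Proof of Theorem \ref{thm:ci}(b)}

We may assume that $P_0$ has $q=z$ and $N(0,\sigma^2)$ errors. The construction is a smooth version of Sheppard's correction for rounding. Cut $I$ into cells of length $h$, where $h$ divides the length of $I$ if $I$ is bounded. Let $s(x)\in[0,1)$ be the relative position of $x$ in its cell, and put
\[
\xi(s)=\frac{\sin2\pi s-2\sin4\pi s}{20\pi},\qquad v=\int_0^1\xi^2 .
\]
Let $P_h$ have $q=z+h\xi(s(z))$ and $N(0,\sigma^2-vh^2)$ errors. This $q$ is decreasing because $|\xi'|\le1/2$, and $P_h\in\cP$ for small $h$.

\begin{lemma}\label{lem:hell}
Under (S), the squared Hellinger distance between the laws of a complete list under $P_h$ and $P_0$ is $O(h^8)$.
\end{lemma}

\begin{proof}
Put $\theta_0=1$, $\theta_1=\xi$, $\theta_2=\xi^2-v$ and $\theta_3=\xi^3-3v\xi$. Since $\xi(1-s)=-\xi(s)$ and $\int_0^1s\xi(s)\,ds=0$,
\begin{equation}\label{eqn:orth}
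\int_0^1s^i\theta_j(s)\,ds=0\qquad\text{for }j\ge1\text{ and }i+j\le3 .
\end{equation}
Let $\mathcal C=\{x\in I^n:x_1>\cdots>x_n\}$, and let $\phi_\tau$ be the $N(0,\tau)$ density. Under $P_h$ the vector $(Y_{[1:n]},\ldots,Y_{[n:n]})$ has density $p_h(y)=\int_{\mathcal C}\Psi_h(x,y)\,dx$, where
\[
\Psi_h(x,y)=n!\prod_{i=1}^nf(x_i)\,\phi_{\sigma^2-vh^2}\{y_i-x_i-h\xi(s(x_i))\}.
\]
Let $\Psi_0$ and $p_0$ be the corresponding functions for $P_0$.

Consider a cube $Q$ that is a product of $n$ cells and meets $\mathcal C$. Suppose that $n-k$ of its cells are distinct. Write its points as $x=x^0+hs$. The part in $\mathcal C$ corresponds to $s$ in a product of ordered simplices, one for each group of coordinates that share a cell. Expand $\Psi_h-\Psi_0$ in powers of $h$, with $x^0$, $s$ and $y$ fixed. By the heat equation, the coefficient of $h^j$ in $\phi_{\sigma^2-vh^2}(\cdot-h\xi)$ is $(-1)^j\theta_j\phi^{(j)}_{\sigma^2}/j!$ for $j\le3$. Hence the coefficient of $h^l$ in $\Psi_h-\Psi_0$, for $l\le3$, is a linear combination of the functions
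\[
\prod_is_i^{a_i}\theta_{j_i}(s_i),\qquad \sum_i(a_i+j_i)=l,\quad \sum_ij_i\ge1 .
\]

Each of these integrates to zero if $l+k\le3$. Indeed, if only one $j_i$ is positive, integrating out the other variables leaves $\theta_{j_i}$ times a polynomial of degree at most $l-j_i+k$, and (\ref{eqn:orth}) applies. If two or more are positive, then $k\le1$. For $k=0$ the integral factorizes and (\ref{eqn:orth}) applies again. For $k=1$ the integrand is $\xi(s_i)\xi(s_{i'})$. Its integral has the factor $\frac12(\int\xi)^2$ if $i$ and $i'$ share a cell, and the factor $\int\xi$ otherwise.

By (S), the first four derivatives of $\log\Psi_h$ and $\log\Psi_0$ in this expansion are bounded by $\Lambda=C(1+\|x\|+\|y\|)^C\ge1$. So is the gradient of $\log\Psi_0$ in $x$. Call $(Q,y)$ good if $h\Lambda\le1$ throughout $Q$. For a good pair, Taylor's theorem gives
\begin{equation}\label{eqn:cube}
\Big|\int_{Q\cap\mathcal C}(\Psi_h-\Psi_0)\,dx\Big|\le Ch^{(4-k)_+}\int_{Q\cap\mathcal C}\Lambda^4\Psi_0\,dx .
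\end{equation}
The polyhedron $\mathcal C$ fills a fixed fraction of every ball of radius at most one centered in it. Using the ball of radius $1/\Lambda$ and the gradient bound, we get
\[
\Psi_0(x,y)\le C\Lambda^n\int_{\mathcal C\cap\{\|x'-x\|\le1\}}\Psi_0(x',y)\,dx',\qquad x\in\mathcal C .
\]
The cubes with a given $k$ occupy volume $O(h^k)$ in any unit ball. So by Fubini's theorem the integral of $\Lambda^4\Psi_0$ over them is at most $Ch^k\int_{\mathcal C}\Lambda^{n+4}\Psi_0\,dx$.

Write $p_h-p_0=r_1+r_2$, where $r_1$ collects the good pairs. Summing (\ref{eqn:cube}) gives
\[
|r_1(y)|\le Ch^4p_0(y)\,\E_{P_0}(\Lambda^{n+4}\mid y).
\]
All moments of $\Lambda$ are bounded under $\Psi_h$ and $\Psi_0$, so $\int|r_2|=O(h^8)$ by Markov's inequality. Finally,
\[
(\sqrt{p_h}-\sqrt{p_0})^2\le\min\{(p_h-p_0)^2/p_0,\ |p_h-p_0|\}\le4r_1^2/p_0+2|r_2| ,
\]
and Jensen's inequality completes the proof.
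\end{proof}

Cellwise Taylor expansion and (\ref{eqn:orth}) give $\var\{Z+h\xi(s(Z))\}=\var(Z)+vh^2+O(h^3)$. So $\var(Y)$ changes by $O(h^3)$, while $\var(\epsilon)$ falls by $vh^2$. Hence $\rho(P_h)-\rho(P_0)\ge ch^2$.

Given $\gamma>0$, Lemma \ref{lem:hell} lets us choose $h\asymp T^{-1/8}$ so that the laws of $T$ lists are within $\gamma$ in total variation. An honest interval then contains both correlations with $P_0$-probability at least $1-2\alpha-\gamma$. Taking $\gamma<1-2\alpha$ proves the claim. \qed

\subsection*{A.4 Proof of Theorem \ref{thm:flexible}}

Let $\Gamma_\delta=\exp(\delta\partial_x^2/2)$. This operator acts on polynomials for every real $\delta$.

\begin{lemma}\label{lem:match}
Let $Z$ be flexible and let $K,N\ge1$. For all small $|\delta|$ there is a smooth $\psi_\delta$, compactly supported inside the range of $z$ and tending to zero in $C^1$ as $\delta\to0$, with the following property. If $q_\delta=z+\psi_\delta(z)$ and $g_j=(\Gamma_\delta x^j)(q_\delta)$, then $S_w^g(1)=S_w(1)$ for all words of length at most $N$ with letters at most $K$.
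\end{lemma}

\begin{proof}
We work with polynomials in noncommuting symbols $e_0,\ldots,e_K$, discarding terms of degree above $N$. Let $\mathfrak g$ be the Lie algebra generated by the $e_j$, and let $\mathfrak h\subset\mathfrak g$ consist of the elements in which the monomial $e_0$ has coefficient zero. Then $\mathfrak h$ is the ideal generated by $e_1,\ldots,e_K$. It is spanned by the brackets
\[
e_{w,j}=[e_{w_1},[e_{w_2},\ldots,[e_{w_k},e_j]\ldots]],\qquad j\ge1,\quad 0\le k<N .
\]
The series ${\bf S}^g(t)=\sum_wS^g_w(t)e_{w_1}\cdots e_{w_k}$ solves $({\bf S}^g)'={\bf S}^g\sum_jg_je_j$. It takes values in the group $\exp\mathfrak g$ (Chen, 1957). Write ${\bf S}$ for the case $g_j=z^j$.

For $g_j=(\Gamma_\delta x^j)(z+\psi(z))$, put $\Xi(\psi,\delta)=\log\{{\bf S}^g(1){\bf S}(1)^{-1}\}$. It lies in $\mathfrak h$ because $g_0=1$. It is a polynomial map when $\psi$ ranges over a finite-dimensional space, and $\Xi(0,0)=0$. By variation of constants, its derivative at $(0,0)$ in the direction $\psi$ is $\int_0^1\psi(z(t))W(t)\,dt$, where
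\[
W=\sum_{j\ge1}jz^{j-1}\,{\bf S}e_j{\bf S}^{-1}=\sum_{j\ge1}\sum_wjz^{j-1}S_w\,e_{w,j}.
\]
The second equality follows by iterating $({\bf S}a{\bf S}^{-1})'=\sum_iz^i\,{\bf S}[e_i,a]{\bf S}^{-1}$.

Suppose that a linear form $\ell$ on $\mathfrak h$ annihilates all these derivatives. Since $z$ is continuous and strictly monotone, $\ell(W(t))=0$ for all $t$. Integration gives $\sum_{w,j}j\,\ell(e_{w,j})S_{w(j-1)}=0$, where $w(j-1)$ is $w$ followed by the letter $j-1$. These words are distinct, so flexibility gives $\ell(e_{w,j})=0$ for all $w$ and $j$. Thus $\ell=0$.

The derivative is therefore onto $\mathfrak h$, already on a finite-dimensional space of functions $\psi$. The implicit function theorem gives $\psi_\delta$ with $\Xi(\psi_\delta,\delta)=0$.
\end{proof}

\emph{Part (a).} We may assume that $P_0$ has $q=z$ and $N(0,\sigma^2)$ errors. Apply the lemma with $N=n$. Let $P$ have $q=q_\delta$, which is decreasing for small $\delta$, and $N(0,\sigma^2+\delta)$ errors. With $H_j=\Gamma_{-\sigma^2}x^j$ we have $\E_P\{H_j(Y)\mid U\}=g_j(U)$. Hence, for all $k\le N$ and $w_r\le K$,
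\begin{equation}\label{eqn:match}
\E_P\prod_{r\le k}H_{w_r}(Y_{[r:k]})=k!\,S_w^g(1)=k!\,S_w(1)=\E_{P_0}\prod_{r\le k}H_{w_r}(Y_{[r:k]}).
\end{equation}
So $\mu(P)=\mu(P_0)$, and $\rho(P)^2=\rho(P_0)^2-\delta/\var(Y)$.

\emph{Part (b).} Let $J$ be the closure of the range of $z$, and put $m_j(x)=\Gamma_{\sigma^2}x^j$. Fix bounded functions $\chi_0,\ldots,\chi_K$, supported on $[-1,1]$, with $\int y^i\chi_j(y)\,dy=1(i=j)$ for $i,j\le K$. Take $D$ large, and then a polynomial $\widetilde p(y,x)$ sufficiently close to $\phi_{\sigma^2}(y-x)$ on $[-D,D]\times J$. For $|y|\le D$ define
\[
p(y\mid x)=\widetilde p(y,x)+\sum_{j\le K}\Big\{m_j(x)-\int_{-D}^Du^j\,\widetilde p(u,x)\,du\Big\}\chi_j(y).
\]
The correction is uniformly small, and it is supported where $\phi_{\sigma^2}(y-x)$ has a positive lower bound that does not depend on $D$. So $p$ is bounded away from zero on $[-D,D]\times J$. It is a density in $y$ whose first $K$ moments are those of $N(x,\sigma^2)$. Its moments up to order $2K$ are as close to the normal ones as we wish. It has the form $\sum_{j\le K'}c_j(y)x^j$ with bounded $c_j$.

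Apply Lemma \ref{lem:match} with $(K',n)$. For small $\delta\ne0$, the function $p_\delta=\Gamma_\delta p$ is also a density in $y$, and its first $K$ moments are those of $N(x,\sigma^2+\delta)$. Let $Y$ given $U$ have density $p(\cdot\mid z(U))$ under $P_1$, and $p_\delta(\cdot\mid q_\delta(U))$ under $P_2$. Both models lie in $\cP$. Under $P_2$ the ranked responses have joint density
\[
n!\sum_{|w|=n}S^g_w(1)\prod_{r=1}^nc_{w_r}(y_r),
\]
and by the lemma this is also their density under $P_1$. The error variances differ by $\delta$, so the correlations differ. An honest interval contains both with probability at least $1-2\alpha$. \qed

\subsection*{A.5 Proof of Theorem \ref{thm:minimax}}

\emph{Upper bound.} Following Rice (1984), let $\widehat\sigma_\epsilon^2$ be the average of $(Y_{[r:n]}-Y_{[r+1:n]})^2/2$ over all lists and all $r$ with $m/4\le r\le m/2$. The variables
\[
\log\frac{U_{(r+1)}}{U_{(r)}}\qquad\text{and}\qquad\log\frac{1-U_{(r)}}{1-U_{(r+1)}}
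\]
are exponential with means $1/r$ and $1/(n-r)$. Hence $\E\{q(U_{(r)})-q(U_{(r+1)})\}^2\le Cn^{-2}$.

Expand each square in $\widehat\sigma_\epsilon^2$ and remove this nonnegative term. Given the $U_i$, the remaining terms have mean $\var(\epsilon)$, and they are independent unless they share an item. Since $\sum_r\E\epsilon_{[r:n]}^4=n\E\epsilon^4$ and $m\ge sn$, their average has variance $O(1/(nT))$. Thus $\E|\widehat\sigma^2_\epsilon-\var(\epsilon)|\le C\{(nT)^{-1/2}+n^{-2}\}$.

Let $\widehat\sigma_Y^2$ be the sample variance of all responses, and put $\widehat\rho=(1-\widehat\sigma_\epsilon^2/\widehat\sigma_Y^2)_+^{1/2}$, with $\widehat\rho=0$ if $\widehat\sigma_Y=0$. On $\cP_L$ both $\rho$ and $\var(Y)$ are bounded away from zero. So $|\widehat\rho-\rho|\le C\{|\widehat\sigma^2_\epsilon-\var(\epsilon)|+|\widehat\sigma_Y^2-\var(Y)|\}$, and the bound follows.

\emph{Lower bound.} Fix $q(t)=-t$. Normal errors with variances $1$ and $1+c(nT)^{-1/2}$ give laws within $1/2$ in total variation, even if the $U_i$ are observed. This yields the first term.

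For the second term take $N\ge\max(2,2/\gamma)$. Let $\zeta_0$ be the function $z$ of the standard lognormal law truncated to $[1,2]$. It is Lipschitz, and it is flexible by Section 4.2. Apply Lemma \ref{lem:match} with $K=N$ and a small fixed $\delta>0$, and put $\zeta_1=q_\delta$. Then $\zeta_1$ also decreases from $2$ to $1$, with at most twice the Lipschitz constant. For a large integer $J$ and $i=0,1$, let $P_i$ have
\[
q(t)=\frac{\zeta_i(Jt-j)-j}{J}\quad\text{on the cell }\Big[\frac jJ,\frac{j+1}J\Big],\qquad
\epsilon\sim N\Big(0,\,1+\frac{1+i\delta}{J^2}\Big).
\]
Both models lie in $\cP_L$ once $L$ exceeds an absolute constant. By (\ref{eqn:match}) with $k=1$ they have the same $\var(Y)$, so their correlations differ by at least $cJ^{-2}$.

Reveal the cell of every item. The cell labels have the same law under both models, and given the labels the cells are independent. If cell $j$ holds $k\le N$ items of a list, their ranked responses have the form $-(j/J){\bf 1}+V_i/J+G$, where $G\sim N(0,I_k)$ is independent of $V_i$. By (\ref{eqn:match}) with $\sigma=1$, the vectors $V_0$ and $V_1$ have equal moments up to order $N$. Taylor expansion of the normal density in $L^1$ bounds the total variation distance for this cell by $CJ^{-N-1}$.

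At most $nT$ cells are occupied. The probability that some cell holds more than $N$ items of one list is at most $TJ(n/J)^{N+1}=nT(n/J)^N$. So the total variation distance for all the data is at most $1/2$ when $J=\lceil C'n(nT)^{1/N}\rceil$ with $C'$ large. The two-point bound gives risk at least $cn^{-2}(nT)^{-2/N}$. \qed

\subsection*{A.6 Proof of Theorem \ref{thm:test}}

Under $P$, with probability at least $1-\alpha$, acceptance implies that $\eta=\|\mu(P)-\mu(P_0)\|<2\kappa T^{-1/2}$ for some null model $P_0$. So for (a) and (b) it suffices to bound $\Delta(P)$ in terms of $\eta$.

Standardize as in Appendix A.2, and let $F$ be the distribution function of $X=q(U)$. Since $Z$ is rigid, we may take $m=2d+2\ge4$. The value of $K$ will be enlarged finitely many times, depending only on $Z$. Exactly two of $X_1,\ldots,X_n$ exceed $x$ when $X_{(3:n)}\le x<X_{(2:n)}$. Thus, for $R=R_F$ in (\ref{eqn:R}) and any fixed positive polynomial $w$,
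\begin{equation}\label{eqn:cert}
\binom n2\int R^2F^{n-2}w\,dx=\E\int_{X_{(3:n)}}^{X_{(2:n)}}p(X_{(1:n)},x)\,p(X_{(2:n)},x)\,w(x)\,dx\le C\sqrt\eta .
\end{equation}
The inequality follows from Lemma \ref{lem:key} for large $K$, because the middle term is the mean of a polynomial in the top three order statistics and vanishes when $F=F_0$.

\emph{Part (a).} Consider a sequence of pairs $(P,P_0)$ with $\eta\to0$. The functions $q$ are monotone and bounded in $L^{2K}$, so every subsequence has a further subsequence that converges in $L^K$. It suffices to show that every limit law $F$ equals $F_0$.

By Lemma \ref{lem:key}, such an $F$ has the same first $K$ moments as $F_0$, and both sides of the equality in (\ref{eqn:cert}) vanish. Hence $R=0$ almost everywhere on $\{F>0\}$. Where $F(x)=0$, we have $R(x)=\int p(y,x)\,dF(y)=\E p(Z,x)=0$. By Taylor's formula, every $\varphi\in C_c^\infty(\R)$ then satisfies
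\[
\int\cA\varphi\,dF=\frac1{l!}\int\varphi^{(l+1)}R\,dx=0 .
\]

The finite signed measures that annihilate all $\cA\varphi$ form a finite-dimensional space. Indeed, between consecutive zeros of $a_l$ they are classical solutions of the adjoint differential equation, and at the zeros they can only have atoms. Let $\mathcal V_K$ be the subspace of those whose moments up to order $K$ exist and vanish. These subspaces decrease with $K$, so they are eventually constant. For large $K$, the measure $dF-dF_0\in\mathcal V_K$ therefore has all its moments equal to zero. As $Z$ is determined by its moments, $F=F_0$.

\emph{Part (b).} Here $\cA\varphi=\varphi'-V'\varphi$ and $p(y,x)=1-V'(y)(y-x)$. The identity $z\int_0^tV'(z)=\int_0^t\{zV'(z)-1\}$ shows that $d=1$, so $m=4$. The law has exponential moments, so it is determined by its moments. By (a), $\sup|F-F_0|\to0$ as $\eta\to0$. Put $\varepsilon=\eta^{1/4}$, $\bar F=1-F$ and $\langle x\rangle=1+|x|$. Since
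\[
\int_0^1|q-z|\,n(1-t)^{n-1}dt=\int|F^n-F_0^n|\,dx,
\]
we must show that the last integral is $O(\varepsilon)$ for small $\eta$. By (\ref{eqn:cert}) and the Cauchy--Schwarz inequality, for any fixed $N'$ and large enough $K$,
\begin{equation}\label{eqn:R1}
\int\langle x\rangle^{N'}|R|\,F^{n/2-1}dx\le C\varepsilon .
\end{equation}

We first solve for $F$ in terms of $R$. The Mills ratio $\varphi=\bar F_0e^V$ satisfies $\cA\varphi=-1$. Put $W(x)=\int_{(x,\infty)}V'dF$. Expand $\varphi$ to first order at $x$ with integral remainder, apply $\cA$, and integrate over $(x,\infty)$ against $dF$. This gives
\[
-\bar F(x)=-\varphi(x)W(x)+\varphi'(x)R(x)+\int_x^\infty\varphi''R .
\]
The function $\bar F(x)-R(x)=\int_{(x,\infty)}V'(y)(y-x)\,dF(y)$ is locally absolutely continuous with derivative $-W$. Combining these two facts yields
\[
\Big(\frac{\bar F-R}{\bar F_0}\Big)'=-\frac{Q}{\bar F_0},\qquad
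Q(x)=V'(x)R(x)+\frac1{\varphi(x)}\int_x^\infty\varphi''R .
\]
Therefore, for some constant $\beta$,
\begin{equation}\label{eqn:solve}
F-F_0=\beta\bar F_0-D,\qquad D(x)=R(x)-\bar F_0(x)\int_0^x\frac{Q}{\bar F_0}.
\end{equation}

Next we bound $D$. The function $\varphi(x)=\int_0^\infty e^{V(x)-V(x+u)}du$ is positive, and it decreases outside a compact interval. So $\varphi(u)\le C\varphi(x)$ for $u\ge x$. Also $1/\varphi$ is bounded by a polynomial, and $\varphi''=(V''+V'^2)\varphi-V'$. Hence, for some $N$ depending only on $V$,
\[
|Q(x)|\le C\langle x\rangle^N\Big\{|R(x)|+\int_x^\infty\langle u\rangle^N|R(u)|\,du\Big\}.
\]
For $x\ge u\ge0$ we have $\bar F_0(x)/\bar F_0(u)\le e^{-c(x-u)}$, since $\varphi$ is bounded on $[0,\infty)$. It follows that
\begin{gather*}
\int_0^\infty\langle x\rangle|D|\,dx\le C\int_0^\infty\langle u\rangle^{2N+2}|R|\,du,\\
|D(x)|\le|R(x)|+C\langle x\rangle^{N+1}\int_x^\infty\langle u\rangle^N|R|\,du\qquad(x<0).
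\end{gather*}
Now $F(0)\ge c$, $F$ is nondecreasing, and $\int_{-\infty}^0\langle x\rangle^{N+2}F^{n/2}dx\le C$ for large $K$. So (\ref{eqn:R1}) gives
\begin{equation}\label{eqn:D}
\int\langle x\rangle|D|\,F^{n-1}dx\le C\varepsilon .
\end{equation}

It remains to control $\beta$ and the region where $F$ is much smaller than $F_0$. Write $F^n-F_0^n=G\,(F-F_0)$ with $G=\sum_{i<n}F^iF_0^{n-1-i}$, and let $\mathcal B=\{F\ge F_0/2\}$. On $\mathcal B$ we have $G\le CF^{n-1}$, and off $\mathcal B$ we have $F^n<F_0^n$. Lemma \ref{lem:key}, applied to the first two moments of $X_{(1:n)}$, gives $\int x^i(F^n-F_0^n)\,dx=O(\varepsilon^2)$ for $i=0,1$. By (\ref{eqn:solve}) and (\ref{eqn:D}),
\begin{equation}\label{eqn:two}
\beta\int_{\mathcal B}x^iG\bar F_0\,dx-\int_{\mathcal B^c}x^i|F^n-F_0^n|\,dx=O(\varepsilon),\qquad i=0,1 .
\end{equation}
As $\eta\to0$ the set $\mathcal B^c$ recedes to $-\infty$. The weight $G\bar F_01_{\mathcal B}$ has mass between two positive constants and a bounded mean $x_*$. So $\mathcal B^c\subset(-\infty,x_*-1]$ for small $\eta$.

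In (\ref{eqn:two}), subtract $x_*$ times the equation for $i=0$ from the equation for $i=1$. This eliminates $\beta$ and gives $\int_{\mathcal B^c}|F^n-F_0^n|=O(\varepsilon)$. The equation for $i=0$ then gives $\beta=O(\varepsilon)$. With (\ref{eqn:solve}) and (\ref{eqn:D}) we conclude that $\int|F^n-F_0^n|=O(\varepsilon)=O(T^{-1/8})$.

\emph{Part (c).} Use the models $P_0$ and $P_h$ of Appendix A.3, with $h\asymp T^{-1/8}$ chosen so that the laws of the data are within $\gamma$ in total variation. Let $J$ be the union of the cells contained in a fixed compact subinterval of $I$. The density $nF_0^{n-1}f$ is bounded below on $J$, and on each cell $\xi(s(x))$ is orthogonal to affine functions. So for every affine function $\ell$,
\[
\sup|\xi|\int_J|h\xi(s(x))-\ell(x)|\,dx\ge\int_J\{h\xi(s(x))-\ell(x)\}\,\xi(s(x))\,dx=hv|J| .
\]
Hence $\Delta(P_h)\ge ch$, while every level-$\alpha$ test has power at most $\alpha+\gamma$ at $P_h$. \qed

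\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arnold, B.~C. and Meeden, G. (1975). Characterization of distributions by sets of moments of order statistics. \emph{Ann. Statist.} 3, 754--758.
\item Betsch, S. and Ebner, B. (2020). Testing normality via a distributional fixed point property in the Stein characterization. \emph{TEST} 29, 105--138.
\item Bhattacharya, P.~K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \emph{Ann. Statist.} 2, 1034--1039.
\item Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35, 1907--1930.
\item Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.} 65, 163--178.
\item Cho, J., Luo, Y. and Xiao, R. (2024). Deconvolution from two order statistics. arXiv:2403.17777.
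\item Deneufch\^atel, M., Duchamp, G.~H.~E., Hoang Ngoc Minh and Solomon, A.~I. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497.
\item Ferguson, T.~S. (1967). On characterizing distributions by properties of order statistics. \emph{Sankhy\=a A} 29, 265--278.
\item Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 303--323.
\item Graubard, B.~I. and Korn, E.~L. (1987). Choice of column scores for testing independence in ordered $2\times K$ contingency tables. \emph{Biometrics} 43, 471--476.
\item Hakavuori, E. (2021). ODE trajectories as abnormal curves in Carnot groups. \emph{J. Differential Equations} 300, 458--486.
\item Hoeffding, W. (1953). On the distribution of the expected values of the order statistics. \emph{Ann. Math. Statist.} 24, 93--100.
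\item Kim, Y., Lim, J., Choi, Y.-G., Choi, S. and Park, D.~H. (2017). Regression with partially observed ranks on a covariate: distribution-guided scores for ranks. arXiv:1701.01097.
\item Lov\'asz, L. and Szegedy, B. (2011). Finitely forcible graphons. \emph{J. Combin. Theory Ser. B} 101, 269--301.
\item Prei{\ss}, R. (2023). An algebraic geometry of paths via the iterated-integrals signature. arXiv:2311.17886.
\item Ree, R. (1958). Lie elements and an algebra associated with shuffles. \emph{Ann. of Math.} 68, 210--220.
\item Rice, J. (1984). Bandwidth choice for nonparametric regression. \emph{Ann. Statist.} 12, 1215--1230.
\item Sargan, J.~D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.
\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.
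\item Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\item Stock, J.~H. and Wright, J.~H. (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.
\item Too, Y.-H. and Lin, G.~D. (1989). Characterizations of uniform and exponential distributions. \emph{Statist. Probab. Lett.} 7, 357--359.
\end{list}

\end{document}
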